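\documentclass[12pt,oneside]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amssymb,mathrsfs,hyperref}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lk}{lk}
\newcommand{\ko}{\Bbbk}
\newcommand{\Zo}{\mathbb{Z}}
\newcommand{\Der}{\mathscr{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\wt}{\widetilde}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{probl}{Problem}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{con}[thm]{Construction}

\begin{document}

\title[From derived equivalences to star--triangle moves]{Sheaves on tight decompositions of surfaces: from derived equivalences to star--triangle moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

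\begin{abstract}
We study how much of a regular cell complex is remembered by the derived category of its cellular sheaves. We give a complete answer, among surfaces, for tight decompositions of closed orientable surfaces of positive genus. Another decomposition of a closed surface has the same derived category if and only if it is obtained by star--triangle moves and duality. Tightness is a minimality condition, and every decomposition of such a surface has a tight minor. The proof rests on two results that hold in all dimensions. A derived equivalence of connected finite posets preserves the largest locally indicable quotient of the fundamental group. For closed manifolds with locally indicable fundamental groups, it also preserves combinatorial distances in the universal cover up to an additive constant. We deduce that two derived equivalent nonpositively curved closed cubical manifolds with such groups are isometric for their piecewise $\ell^\infty$ metrics.
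\end{abstract}

\maketitle

\section{Introduction}

Passing from a space to its sheaves turns geometry into algebra, and one has to ask what is lost on the way. In algebraic geometry the answer has two layers. The abelian category of coherent sheaves determines a variety. The derived category, where homological computations take place, does not \cite{Mukai}. Bondal and Orlov \cite{BO} showed that it does determine a smooth projective variety whose canonical or anticanonical bundle is ample. Describing the varieties that share a derived category has been a central problem ever since.

Ayzenberg, Gebhart, Magai and Solomadin \cite[Appendix F]{AGMS} ask how much sheaves remember about the finite structures used in applications. They explain that the abelian category determines a finite poset, and close by recalling from Ladkani \cite{Ladkani} that the derived category need not. They also put derived equivalence to work: it is their justification for exchanging the vertices and hyperedges of a hypergraph. It is natural to ask for the full list of such lossless replacements for cell complexes, the usual domain of applied sheaf theory.

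This paper has three goals.
\begin{enumerate}
\item We find the full list, among surfaces, for tight decompositions of closed orientable surfaces of positive genus.
\item We show that, for closed manifolds with locally indicable fundamental group, the derived category retains the group and a metric on it.
\item We use this metric to reconstruct nonpositively curved cubical manifolds with such groups, in any dimension.
\end{enumerate}
Section~\ref{secInt} gives examples, Section~\ref{secRev} reviews earlier work, and Section~\ref{secProb} lists open problems. The proofs are in Appendices~\ref{appA}--\ref{appE}.

\subsection{Fundamental notions and ideas}

Fix a field $\ko$. A \textbf{sheaf} on a poset $S$ is a functor from $S$ to vector spaces over $\ko$. We write $\Der(S)$ for the bounded derived category of sheaves of finite total dimension. Two posets are \textbf{derived equivalent} if these categories are equivalent as $\ko$-linear triangulated categories. No tensor product or distinguished object is retained. The fundamental group of $S$ is that of its order complex $|S|$.

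A \textbf{decomposition} of a closed connected manifold always means a finite regular cell decomposition. We identify it with its poset of cells. Two elements of a poset are \textbf{neighbors} if they have a common upper bound, and $d$ denotes the resulting graph metric.

A group is \textbf{locally indicable} if each of its nontrivial finitely generated subgroups maps onto $\Zo$. Examples are free groups, the groups of closed surfaces other than $S^2$ and $\mathbb{R}P^2$, and subgroups of right-angled Artin groups.

Let $G$ be a graph embedded in a closed orientable surface of positive genus. For a closed curve $\gamma$, let $\mu_G(\gamma)$ be the least number of times that a curve freely homotopic to $\gamma$ meets $G$. Curves may pass through vertices. A minor of $G$ is obtained by deleting edges and isolated vertices and contracting edges that are not loops. We call $G$ \textbf{tight} if no proper minor has the same function $\mu$. These are the \emph{kernels} of Schrijver \cite{S92}. A \textbf{tight reduction} of $G$ is a tight minor with the same $\mu$, and one always exists. We apply these terms to a decomposition through its $1$-skeleton. Tight reductions of decompositions are again decompositions (Lemma~\ref{lemReg}).

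A \textbf{star--triangle move} replaces a vertex of degree three and its three edges by a triangular face on the adjacent vertices, or does the reverse. \textbf{Duality} replaces a decomposition by its dual. Two decompositions are \textbf{move equivalent} if, up to isomorphism, they are joined by a sequence of decompositions in which each step is one of these operations.

\subsection{Overall contribution of the paper}

\begin{thm}\label{thmSurf}
Let $\X$ be a decomposition of a closed orientable surface of positive genus, and let $\Y$ be a decomposition of any closed surface.
\begin{enumerate}
\item If $\X$ is tight, then $\X$ and $\Y$ are derived equivalent if and only if they are move equivalent.
\item For arbitrary $\X$, derived equivalence implies that the surfaces are homeomorphic, that $\X$ and $\Y$ have equally many edges, and that their tight reductions are move equivalent.
\end{enumerate}
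\end{thm}

As in the theorem of Bondal and Orlov, the hypothesis in (1) is placed on one side only. A tight decomposition without triangles or trivalent vertices is therefore determined, among decompositions of closed surfaces, up to duality. For any tight decomposition, all such partners can be listed by a finite search, since the moves preserve the number of edges.

The theorem is deduced from two results that are not restricted to surfaces.

\begin{thm}\label{thmGroup}
If two connected finite posets are derived equivalent, then the largest locally indicable quotients of their fundamental groups are isomorphic.
\end{thm}

For example, consider two closed orientable irreducible $3$-manifolds with positive first Betti numbers. Their groups are locally indicable \cite{BRW}. If they admit derived equivalent decompositions, then they are homeomorphic by Waldhausen's theorem \cite{Wald}.

\begin{thm}\label{thmMetric}
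Let $\X$ and $\Y$ be derived equivalent decompositions of closed manifolds with locally indicable fundamental groups. Then there are an isomorphism of these groups, an equivariant map $f\colon\wt\X\to\wt\Y$ between the sets of cells of the universal covers, and a constant $C$ such that
\[
|d(fs,ft)-d(s,t)|\leq C\qquad\text{for all }s,t\in\wt\X.
\]
\end{thm}

An isomorphism of groups alone would distort distances by a multiplicative constant. The purely additive error is what makes reconstruction possible.

\begin{thm}\label{thmCube}
In Theorem~\ref{thmMetric}, suppose that both decompositions are nonpositively curved cube complexes. Then the two manifolds are isometric for the length metrics in which every cube is a unit $\ell^\infty$ cube. If moreover no vertex link of $\X$ is a suspension, then $\X\cong\Y$.
\end{thm}

The hypothesis on groups holds, for instance, for the special cube complexes of Haglund and Wise \cite{HW}.

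\section{An intuitive introduction to derived equivalence}\label{secInt}

\begin{ex}
Subdivide the real line at the integers. The derived category has a \emph{Serre functor} $\nu$, which is defined by the category alone. It sends the constant sheaf on $[a,b]$ to the constant sheaf on $[a-1,b+1]$, with a shift of degree. So $\nu$ spreads a signal by one step, as a round of message passing does. Counting the steps needed for one sheaf to reach another measures the distance between them. We show that this works on the universal cover of every decomposed closed manifold.
\end{ex}

\begin{ex}
The medial graph of a surface decomposition has one $4$-valent vertex on each edge. Going straight ahead at every vertex splits it into closed curves. By \cite{S91,S92}, the decomposition is tight exactly when these curves are primitive and cross as few times as their homotopy classes allow. We use this criterion only for examples.

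For $n\geq3$, the $n\times n$ square grid on the torus is tight and isomorphic to its dual. It admits no star--triangle move, so no other surface decomposition shares its derived category. The standard $n\times n$ triangulated torus is also tight. Its $n^2$ upward triangles share no edges. Replacing any $j$ of them by stars gives a derived equivalent decomposition with $n^2+j$ vertices.
\end{ex}

\begin{ex}\label{exNeck}
Glue $n\geq3$ solid triangles into a cyclic chain, with consecutive triangles sharing one vertex. Replacing each triangle by a star gives a derived equivalent graph (Remark~\ref{remNoFaces}). Going once around takes $n$ steps in the first complex and $2n$ steps in the second. Thus Theorem~\ref{thmMetric} fails for general cell complexes.
\end{ex}

\section{Review of related work}\label{secRev}

\textbf{Reconstruction.} Ladkani \cite{Ladkani} proved that the cardinality and the Betti numbers of a poset are derived invariants. For graphs the incidence algebra is hereditary, and derived equivalence is described by Happel's theory \cite{Happel}. Harr \cite{Harr} recently recovered graphs and surfaces from the derived category of \emph{all} sheaves. That category does not involve a cell structure, whereas the cell structure is the subject of Theorem~\ref{thmSurf}.

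\textbf{Moves.} Invariance under duality is a theorem of Curry \cite{Curry}. Star--triangle moves are known to act by mutations on the associated dimer models and quivers \cite{GK,FPST}, and on the torus dimer models are tied to derived categories of toric stacks \cite{IU}. So the ``if'' part of Theorem~\ref{thmSurf}(1) is to be expected, and we give a direct proof. We know of no earlier proof of the converse in genus at least two. Its combinatorial input is Schrijver's uniqueness theorem \cite{S92}.

\textbf{Methods.} Rigid modules admit gradings \cite{GG}, and the same argument for complexes underlies \cite{HS,Rouquier}. Asashiba \cite{Asashiba} and Le Meur \cite{LeMeur} related derived equivalences to coverings. We iterate the grading argument along a tower of infinite cyclic coverings, a device of Howie \cite{Howie}. Using the Serre functor for reconstruction is the idea of \cite{BO}. Its growth rate was studied in \cite{DHKK}, while we follow the growth of its support on a covering.

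\section{Proposals and problems}\label{secProb}

Our results do not cover the sphere, and for decompositions that are not tight they give only one implication.

\begin{probl}
Classify all decompositions of closed surfaces up to derived equivalence. In particular, do this for boundaries of convex $3$-polytopes.
\end{probl}

\begin{probl}
Do Theorems~\ref{thmMetric} and~\ref{thmCube} hold without local indicability?
\end{probl}

\begin{probl}
Find the moves that generate derived equivalence for decompositions of aspherical $3$-manifolds.
\end{probl}

\appendix

\section{Sheaves, complexes and coverings}\label{appA}

All posets below are \emph{locally finite}, meaning that each element is comparable with finitely many others. For a lower set $Z\subseteq S$, let $\ko_Z$ be the quotient of the constant sheaf supported on $Z$. Put $I_s=\ko_{S_{\leq s}}$, and let $P_s$ be the subsheaf of the constant sheaf supported on $S_{\geq s}$. Then $\Hom(P_s,D)=D(s)$. In particular $\Hom(P_t,P_s)$ is spanned by the inclusion if $s\leq t$, and is zero otherwise.

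A sheaf $D$ of finite total dimension has a finite projective resolution, the bar resolution, with terms
\begin{equation}\label{eqBar}
\bigoplus_{s_0<\dots<s_j}D(s_0)\otimes P_{s_j},\qquad j\geq0.
\end{equation}
Hence $\Der(S)$ is the homotopy category of bounded complexes of finite sums of the $P_s$. Its Grothendieck group is free on the elements of $S$. We write $\Hom^*(X,Y)=\bigoplus_i\Hom(X,Y[i])$, and $\supp X$ for the set of points where the stalk of $X$ is not acyclic.

We use the following form of the Rickard--Keller theorem.

\begin{thm}[{\cite{Rickard}, \cite[\S9]{Keller}}]\label{thmTilt}
Let $(E_t)_{t\in T}$ be objects of $\Der(S)$ indexed by a poset $T$. Suppose that:
\begin{enumerate}
\item $\Hom^*(E_{t'},E_t)$ vanishes unless $t\leq t'$. In that case it is spanned by a nonzero morphism $e_{tt'}$ of degree zero, with $e_{tt}=\mathrm{id}$ and $e_{tt'}e_{t't''}=e_{tt''}$.
\item A complex $X$ of arbitrary sheaves with $\Hom^*(E_t,X)=0$ for all $t$ is acyclic.
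\end{enumerate}
Then there is an equivalence $\Der(T)\to\Der(S)$ sending $P_t$ to $E_t$.
\end{thm}

Condition (2) holds if the $E_t$ generate $\Der(S)$. Thus the images of the $P_t$ under any equivalence satisfy both conditions. The conditions survive extension of the field. In Appendices~\ref{appB} and~\ref{appC} we may therefore assume that $\ko$ is algebraically closed and uncountable.

\begin{con}
A monotone map $f\colon U\to S$ defines $f_!\colon\Der(U)\to\Der(S)$. It replaces each $P_u$ by $P_{f(u)}$ and keeps the matrices of all maps. This functor is fully faithful for the inclusion of a subposet.

Coverings of $|S|$ correspond to coverings of posets $p\colon\wt S\to S$. These are the maps that restrict to isomorphisms on all principal upper and lower sets. For a covering, $p_!$ is the direct sum of stalks over each fiber, so it is defined on all complexes. If $p$ is a Galois covering with group $\Gamma$, then $p^*p_!Y=\bigoplus_{\gamma\in\Gamma}\gamma Y$. Adjunction gives
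\begin{equation}\label{eqCover}
\Hom^*(p_!X,p_!Y)=\bigoplus_{\gamma\in\Gamma}\Hom^*(X,\gamma Y)
\end{equation}
for $X\in\Der(\wt S)$ and any complex $Y$. This identification is compatible with composition.
\end{con}

\section{The fundamental group}\label{appB}

Call $E\in\Der(S)$ \emph{rigid} if $\Hom(E,E[1])=0$. The key point is that a rigid complex can be unwound until it sees no first cohomology.

\begin{lem}\label{lemTower}
Every rigid $E\in\Der(S)$ is isomorphic to $f_!E'$ for a monotone map $f\colon U\to S$, where $U$ is finite and $H^1(|U|;\Zo)=0$.
\end{lem}

\begin{proof}
Represent $E$ by a complex of projectives with $N$ indecomposable summands in total. Consider presentations $E\cong f_!E'$ in which $E'$ is a rigid complex of projectives on $U$ with $N$ summands, and every $P_u$, $u\in U$, occurs. One is obtained from the subposet of those $s$ for which $P_s$ occurs in $E$. We always have $|U|\leq N$ as a cardinality. Choose a presentation in which $U$ has the most elements and, subject to this, the fewest comparable pairs.

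Suppose that $c$ is an integral $1$-cocycle on $U$ that is not a coboundary. Thus $c(u,w)=c(u,v)+c(v,w)$ for $u\leq v\leq w$. It defines a covering $q\colon U\times\Zo\to U$, in which $(u,i)\leq(v,j)$ if $u\leq v$ and $j=i+c(u,v)$. We first lift $E'$ along $q$.

Let $V$ be the affine variety of all differentials on the graded sheaf underlying $E'$, and let $\partial\in V$ be the given one. The automorphism group of this graded sheaf acts on $V$. The tangent space to $V$ at $\partial$ lies in the space of chain maps $E'\to E'[1]$. The tangent space to the orbit contains the null-homotopic ones. By rigidity the two spaces coincide, so the orbit of $\partial$ is open.

For $z\in\ko^\times$, let $E'_z$ be $E'$ with each structure map $E'(u\leq v)$ multiplied by $z^{c(u,v)}$. Rescaling stalks identifies $E'_z$ with a point $\partial(z)\in V$. This point depends algebraically on $z$, and $\partial(1)=\partial$. Hence $E'_z\cong E'$ as complexes for all but finitely many $z$. Choose such a $z$ that is not a root of unity. An isomorphism $E'\to E'_z$ consists of invertible operators $g_u$ on the stalks that commute with $\partial$ and satisfy
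\[
g_v\,E'(u\leq v)=z^{c(u,v)}E'(u\leq v)\,g_u .
\]
Choose representatives $\lambda$ for the cosets of $\langle z\rangle$ in $\ko^\times$. Assign degree $i$ to the generalized eigenspace of $g_u$ with eigenvalue $\lambda z^i$. Then $\partial$ preserves degrees and $E'(u\leq v)$ raises them by $c(u,v)$. This says that $E'=q_!E''$ for a complex $E''$ on $U\times\Zo$.

Each term $M$ of $E''$ is a summand of the projective sheaf $q^*q_!M$. So $E''$ is a complex of projectives with $N$ summands. It is rigid by \eqref{eqCover}. Let $U_1$ be the subposet of those elements whose projectives occur in $E''$. This gives a new presentation of $E$, and $U_1\to U$ is onto. By the choice of $U$, this map is a bijection and then an isomorphism of posets. Its inverse is a section of $q$, so $c$ is a coboundary. This is a contradiction.
\end{proof}

\begin{prop}\label{propLift}
Let $S$ and $T$ be connected and derived equivalent. Let $p\colon\wt S\to S$ be a connected Galois covering with locally indicable group $\Gamma$. Then there are a connected Galois covering $\widehat T\to T$ with group $\Gamma$ and an equivalence $\Phi\colon\Der(\widehat T)\to\Der(\wt S)$ such that
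\begin{equation}\label{eqEquiv}
\Phi(P_{\gamma t})\cong\gamma\,\Phi(P_t)\qquad\text{for all }t\in\widehat T,\ \gamma\in\Gamma.
\end{equation}
\end{prop}

\begin{proof}
Let $E_t\in\Der(S)$ be the image of $P_t$. It is rigid, so $E_t\cong f_!E'$ as in Lemma~\ref{lemTower}. Each component of $|U|$ has a finitely generated fundamental group with no map onto $\Zo$. The image of such a group in $\Gamma$ is trivial. So $f$ lifts to $\wt S$, and $E_t\cong p_!\wt E_t$ for some $\wt E_t$.

Consider the objects $\gamma\wt E_t$, indexed by $\widehat T=T\times\Gamma$. By \eqref{eqCover}, there are no morphisms from a translate of $\wt E_{t'}$ to a shifted translate of $\wt E_t$ unless $t\leq t'$ and the shift is zero. For $t\leq t'$, the space $\Hom(E_{t'},E_t)$ is one-dimensional, so exactly one summand in \eqref{eqCover} is nonzero. Thus each translate of $\wt E_t$ receives a nonzero morphism from exactly one translate of $\wt E_{t'}$, and conversely. These morphisms can be normalized to lift $e_{tt'}$, and then they compose as the $e_{tt'}$ do. They make $\widehat T$ a poset and a Galois covering of $T$, and condition (1) of Theorem~\ref{thmTilt} holds.

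If $\Hom^*(\gamma\wt E_t,X)=0$ for all $\gamma$ and $t$, then $\Hom^*(E_t,p_!X)=0$ for all $t$ by \eqref{eqCover}. Hence $p_!X$ is acyclic, and so is $X$. This is condition (2), and Theorem~\ref{thmTilt} provides $\Phi$.

Finally, the indecomposable objects $\Phi^{-1}(P_s)$ are linked by nonzero morphisms, because $\wt S$ is connected. So they all live on one component of $\widehat T$. They generate $\Der(\widehat T)$, so there is no other component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmGroup}]
Locally indicable groups are closed under subgroups, products and extensions. So any group $\pi$ has a smallest normal subgroup $R(\pi)$ with locally indicable quotient. The subgroup $R(R(\pi))$ is normal in $\pi$, and the quotient of $\pi$ by it is locally indicable. Hence $R(\pi)$ has no nontrivial locally indicable quotient.

Put $\Gamma_S=\pi_1(S)/R(\pi_1(S))$, let $\wt S$ be the corresponding covering, and define $\Gamma_T$ and $\wt T$ in the same way. Apply Proposition~\ref{propLift} to $\wt S$. The resulting covering $\widehat T$ gives a surjection $\Gamma_T\to\Gamma_S$. Its kernel $K$ is locally indicable and is the group of the covering $\wt T\to\widehat T$. Apply the proposition again, to this covering and the equivalent pair $\widehat T,\wt S$. It shows that $K$ is a quotient of $\pi_1(\wt S)=R(\pi_1(S))$. Therefore $K$ is trivial and $\widehat T=\wt T$.
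\end{proof}

\section{The Serre functor and distances}\label{appC}

Replacing $P_s$ by $I_s$ in complexes of projectives defines an exact functor $\nu$ on $\Der(S)$. The identities $\Hom(X,I_s)=X(s)^\vee=\Hom(P_s,X)^\vee$, where $\vee$ denotes the linear dual, give
\[
\Hom(X,\nu Y)\cong\Hom(Y,X)^\vee .
\]
This determines $\nu Y$ up to isomorphism. So $\Phi\nu Y\cong\nu\Phi Y$ for every equivalence $\Phi$.

By \eqref{eqBar}, for a sheaf $D$ the complex $\nu D$ has the term
\begin{equation}\label{eqNu}
\bigoplus_{s_0<\dots<s_j}D(s_0)\otimes I_{s_j}
\end{equation}
in degree $-j$. For $Z\subseteq S$, let $N(Z)$ be the set of elements at distance at most one from $Z$. It is a lower set. Filtering complexes by their cohomology sheaves, we obtain from \eqref{eqBar} and \eqref{eqNu} that
\begin{equation}\label{eqSupp}
\supp\nu X\subseteq N(\supp X),\qquad \Hom^*(X,Y)\neq0\ \Longrightarrow\ d(\supp X,\supp Y)\leq1 .
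\end{equation}
On a manifold the front of this propagation never cancels.

\begin{lem}\label{lemWave}
Let $S$ be the universal cover of a decomposition of a closed $n$-manifold. Then $\supp\nu^m\ko_Z=N^m(Z)$ for every finite lower set $Z$ and every $m\geq0$.
\end{lem}

\begin{proof}
By \eqref{eqNu}, $\nu D$ is concentrated in degrees $[-n,0]$. The functor $\tau D=H^{-n}(\nu D)$ is a subfunctor of the exact functor \eqref{eqNu} with $j=n$, so it preserves injections. If $X$ has cohomology in degrees $\geq a$, then $\nu X$ has cohomology in degrees $\geq a-n$, and $H^{a-n}(\nu X)=\tau H^a(X)$. Hence $H^{-mn}(\nu^mD)=\tau^mD$. It suffices to embed $\ko_{N(Z)}$ in $\tau\ko_Z$. Induction then embeds $\ko_{N^m(Z)}$ in $\tau^m\ko_Z$, and \eqref{eqSupp} gives the opposite inclusion of supports.

The stalk of $\nu\ko_Z$ at $t$ is spanned by the chains $s_0<\dots<s_j$ with $s_0\in Z$ and $s_j\geq t$. It is the quotient of the locally finite simplicial chain complex of $|S|$ by all other chains. The manifold $|S|$ is simply connected. So it has a fundamental cycle with coefficient $\pm1$ on every maximal chain, and all maximal chains have length $n$. Let $\omega_t\in(\tau\ko_Z)(t)$ be the image of this cycle.

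We have $\omega_t\neq0$ exactly when some maximal chain starts in $Z$ and ends at an element $\geq t$. This happens exactly when $t\in N(Z)$. The structure maps are further projections, so they send $\omega_t$ to $\omega_{t'}$ for $t\leq t'$. The $\omega_t$ therefore span a subsheaf isomorphic to $\ko_{N(Z)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMetric}]
Appendix~\ref{appB} identifies both fundamental groups with one group $\Gamma$. It also provides an equivalence $\Phi\colon\Der(\wt\X)\to\Der(\wt\Y)$ satisfying \eqref{eqEquiv}. For $s\in\wt\X$ and $y\in\wt\Y$ put
\[
A_s=\supp\Phi(P_s),\qquad B_y=\supp\Phi^{-1}(P_y)=\{s:\Hom^*(\Phi(P_s),P_y)\neq0\}.
\]
These sets are finite and nonempty, and they depend equivariantly on $s$ and $y$. There are finitely many orbits, so their diameters are at most some $C_0$. The actions are free, so we can choose equivariant maps $f$ and $g$ with $f(s)\in A_s$ and $g(y)\in B_y$.

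Let $d(s,t)=m$. By Lemma~\ref{lemWave}, the cell $s$ lies in the support of $\nu^mI_t=\nu^{m+1}P_t$. Thus $\Hom^*(P_s,\nu^{m+1}P_t)\neq0$. Applying $\Phi$ gives $\Hom^*(\Phi P_s,\nu^{m+1}\Phi P_t)\neq0$. By \eqref{eqSupp}, $d(A_s,A_t)\leq m+2$. Hence
\[
d(fs,ft)\leq d(s,t)+2C_0+2 .
\]
The same argument with $\Phi^{-1}$ proves this inequality for $g$. The map $gf$ is equivariant, so it moves points by a bounded distance. This gives the reverse inequality for $f$, with a larger constant.
\end{proof}

\section{Surfaces}\label{appD}

\subsection{Moves preserve the derived category}

Curry \cite{Curry} proved that the poset of a finite regular cell complex is derived equivalent to its opposite. For a surface, the opposite poset is that of the dual decomposition. It remains to treat the other move.

\begin{prop}\label{propMove}
Two decompositions of a closed surface that differ by a star--triangle move are derived equivalent.
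\end{prop}

\begin{proof}
Let $\X$ have a trivalent vertex $o$ with edges $e_j=ov_j$ for $j=1,2,3$. Let $f_i$ be the face at $o$ that does not contain $e_i$. In the other decomposition $\Y$, the cells $o,e_1,e_2,e_3$ are replaced by cells $t_J$ with vertex sets $\{v_j:j\in J\}$. Here $J\subseteq\{1,2,3\}$ and $|J|\geq2$. By regularity the $v_j$ are distinct, and so are the $f_i$. The order among the unchanged cells is the same in $\X$ and $\Y$. The remaining relations in $\Y$ are
\[
t_{J'}\leq t_J\iff J'\subseteq J,\qquad v_j<t_J\iff j\in J,\qquad t_J<f_i\iff i\notin J.
\]

For nonempty $J$, let $\pi_J\colon\ko^J\to V_J$ be the quotient by the diagonal line. Define a complex on $\X$, in degrees $0$ and $1$, by
\[
Q_J=\Bigl[\,\bigoplus_{j\in J}P_{e_j}\xrightarrow{\ \pi_J\ }V_J\otimes P_o\,\Bigr].
\]
In particular $Q_{\{j\}}=P_{e_j}$. We apply Theorem~\ref{thmTilt} with $E_{t_J}=Q_J$, and with $E_s=P_s$ for each unchanged cell $s$. There are three kinds of morphisms to compute.

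\emph{From $Q_J$ to $P_s$.} We have $\Hom(P_o,P_s)=0$, and $\Hom(P_{e_j},P_s)\neq0$ only for $s=v_j$. So $\Hom^*(Q_J,P_s)$ is $\ko$ in degree zero if $s=v_j$ with $j\in J$, and vanishes otherwise.

\emph{From $P_s$ to $Q_J$.} The stalk $Q_J(s)$ vanishes unless $s=f_i$. In that case it is $\ko^{J\setminus\{i\}}\to V_J$. This map is bijective if $i\in J$. If $i\notin J$, it is onto and its kernel is the diagonal.

\emph{From $Q_J$ to $Q_{J'}$.} The complex of morphisms is
\[
\ko^{J\cap J'}\oplus\Hom(V_J,V_{J'})\longrightarrow\Hom(\ko^J,V_{J'}).
\]
The second summand embeds in the target. Evaluation at $(1,\dots,1)$ identifies the cokernel of this embedding with $V_{J'}$. What remains is $\pi_{J'}\colon\ko^{J\cap J'}\to V_{J'}$. For $J'\subseteq J$ it is onto with one-dimensional kernel. Otherwise $|J'\setminus J|=1$, and it is bijective.

These spaces match the order of $\Y$. Take as generators the coordinate projections $Q_J\to Q_{J'}$, the composites $Q_J\to P_{e_j}\to P_{v_j}$, and the diagonal maps $P_{f_i}\to Q_J$. They compose to one another and to the inclusions $P_{f_i}\to P_{v_j}$. This proves condition (1).

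For $i\in J$ and $|J|\geq2$, the projection $Q_J\to Q_{J\setminus\{i\}}$ is onto with kernel $[P_{e_i}\to P_o]$. Taking $|J|=3$ puts these three kernels in the subcategory generated by our objects. Taking $|J|=2$ then gives each $P_{e_j}$, and hence $P_o$. So the objects generate $\Der(\X)$, which proves condition (2).
\end{proof}

\begin{rem}\label{remNoFaces}
The same computation applies when there are no faces $f_i$ at all. This justifies Example~\ref{exNeck}.
\end{rem}

\subsection{The converse}

Fix a closed orientable surface $\Sigma$ of positive genus. We use the following theorem.

\begin{thm}[Schrijver \cite{S92}]\label{thmSch}
Let $G$ and $G'$ be tight graphs on $\Sigma$ whose faces are open discs. If $\mu_G=\mu_{G'}$, then $G'$ is obtained from $G$ by isotopies, passages to the dual graph, and star--triangle exchanges.
\end{thm}

These operations preserve $\mu$ and the number of edges. Regularity is not part of the statement, so we need a lemma.

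The $1$-skeleton of a decomposition has $\mu(\gamma)\geq2$ for all noncontractible $\gamma$. Indeed, a closed curve meeting it at most once lies in a closed face, which is a disc.

\begin{lem}\label{lemReg}
Let $G$ be tight, with $\mu_G(\gamma)\geq2$ for all noncontractible $\gamma$. Then $G$ is the $1$-skeleton of a decomposition of $\Sigma$.
\end{lem}

\begin{proof}
Consider a simple closed curve that misses $G$ or meets it only in one vertex. It bounds a disc. After deleting the part of $G$ in the interior of this disc, any closed curve can be pushed out of the interior without new intersections. So the deletion does not change $\mu$. By tightness, the interior of the disc misses $G$.

A face that is not an open disc would contain a curve contradicting this. If the boundary walk of a face visited a vertex twice, joining the two corners through the face would give such a curve too. Hence all faces are discs bounded by cycles. There are no loops, since otherwise both sides of the loop would be monogons and $\Sigma$ would be a sphere.
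\end{proof}

\begin{lem}\label{lemMu}
Let $\X$ be a decomposition of $\Sigma$ with $1$-skeleton $G$. For every nontrivial $\gamma\in\pi_1(\Sigma)$ and every $s\in\wt\X$,
\[
\mu_G(\gamma)=\lim_{k\to\infty}\frac{d(s,\gamma^ks)}{k}.
\]
\end{lem}

\begin{proof}
The limit exists by subadditivity and does not depend on $s$. A curve in the class $\gamma$ that meets $G$ in $m$ points lifts to a path of $m$ steps from some cell to its translate by $\gamma$. So the limit is at most $\mu_G(\gamma)$.

Conversely, let $v$ be a vertex with $d(v,\gamma^kv)=m$. Join the center of each face to its vertices, and lift this embedded graph to the annulus $\wt\Sigma/\langle\gamma\rangle$. A shortest path from $v$ to $\gamma^kv$ gives a closed walk in this graph, of length $2m$ and winding number $k$. Split the walk into simple cycles and edges traversed back and forth. A simple closed curve in an annulus has winding number $0$ or $\pm1$. So at least $k$ of the cycles have winding number $1$, and one of them has length at most $2m/k$. It projects to a curve in the class $\gamma$ that meets $G$ at most $m/k$ times.
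\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSurf}]
Move equivalence implies derived equivalence by Curry's theorem and Proposition~\ref{propMove}.

Conversely, let $\X$ and $\Y$ be derived equivalent, with $1$-skeleta $G$ and $G'$. By Theorem~\ref{thmGroup}, the surface of $\Y$ is neither $S^2$ nor $\mathbb{R}P^2$. So Theorem~\ref{thmMetric} applies. Its isomorphism of fundamental groups is induced by a homeomorphism, by the Dehn--Nielsen--Baer theorem. Use this homeomorphism to place both graphs on $\Sigma$. The additive constant in Theorem~\ref{thmMetric} disappears in the limit of Lemma~\ref{lemMu}, so $\mu_G=\mu_{G'}$.

The Grothendieck groups have equal ranks, so $\X$ and $\Y$ have equally many cells. A decomposition with $e$ edges has $2e+\chi(\Sigma)$ cells. Hence $G$ and $G'$ have equally many edges.

Let $H$ and $H'$ be tight reductions of $G$ and $G'$. By Lemma~\ref{lemReg} and Theorem~\ref{thmSch}, they are joined by a sequence of Schrijver's operations. The same reasoning shows that all tight graphs with this function $\mu$ have the same number of edges. Each graph in the sequence has this $\mu$, this number of edges, and no isolated vertices. So it equals its own tight reduction, and it defines a decomposition by Lemma~\ref{lemReg}. This proves (2).

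If $\X$ is tight, then $H=G$. The graphs $H'$ and $G'$ then have equally many edges, so $H'=G'$. This proves (1).
\end{proof}

\section{Cubical manifolds}\label{appE}

A metric space $M$ is \emph{injective} if every $1$-Lipschitz map to $M$ from a subset of a metric space extends to a $1$-Lipschitz map on the whole space. We use three known facts.
\begin{enumerate}
\item[(a)] A locally finite, finite-dimensional CAT(0) cube complex is injective in its $\ell^\infty$ length metric $d_\infty$ \cite{Miesch,Bowditch}.
\item[(b)] A group of isometries of an injective space with bounded orbits has a fixed point \cite[Proposition 1.2]{Lang}.
\item[(c)] A surjective $1$-Lipschitz self-map of a compact metric space is an isometry \cite[Theorem 1.6.15]{BBI}.
\end{enumerate}

On the vertices of a CAT(0) cube complex, $d$ and $d_\infty$ agree. Clearly $d_\infty\leq d$. For the converse, suppose that the normal cube path \cite{NR} between two vertices has $m$ cubes. Then the vertices are separated by $m$ pairwise disjoint hyperplanes. Their open carriers are disjoint, and crossing each one takes length at least $1$. So $d\leq m\leq d_\infty$.

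\begin{lem}\label{lemLip}
Let a group act by isometries on metric spaces $L$ and $M$, with $M$ injective. Suppose that $f\colon L\to M$ is equivariant and $d(fx,fy)\leq d(x,y)+C$ for all $x,y$. Then there is an equivariant $1$-Lipschitz map $L\to M$.
\end{lem}

\begin{proof}
Attach a segment of length $C/2$ to each point $x\in L$, and send its free end to $f(x)$. This map is $1$-Lipschitz on the set of free ends. Extending it and restricting to $L$ gives a $1$-Lipschitz map within $C/2$ of $f$.

So the space $\mathcal F$ of $1$-Lipschitz maps $L\to M$ at bounded distance from $f$ is nonempty. Give it the supremum metric. It is injective: a $1$-Lipschitz map from a nonempty $A\subseteq B$ to $\mathcal F$ is a $1$-Lipschitz map $A\times L\to M$ for the sum metric, and this extends to $B\times L$. The group acts on $\mathcal F$ by conjugation. This action is isometric and preserves the distance to $f$, so its orbits are bounded. By (b) it has a fixed point.
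\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCube}]
Write $X$ and $Y$ for the two manifolds. The $d_\infty$ distance between two points of a universal cover differs by a bounded amount from the distance $d$ between the cells containing them. So the maps $f$ and $g$ from the proof of Theorem~\ref{thmMetric} give equivariant maps between $\wt X$ and $\wt Y$ that increase $d_\infty$ by at most a constant. By (a) and Lemma~\ref{lemLip}, we may replace them by equivariant $1$-Lipschitz maps. These descend to $F\colon X\to Y$ and $F'\colon Y\to X$.

The manifolds are aspherical, so $F'F$ and $FF'$ are homotopic to the identity maps. The manifolds are closed, so both composites are surjective. By (c) they are isometries. Hence $F$ is an isometry.

Now suppose that no vertex link of $\X$ is a suspension. Let $n$ be the dimension, and let $a(\sigma)$ be the number of $n$-cubes containing a cube $\sigma$. A small $\varepsilon$-ball around an interior point of $\sigma$ has volume $2^{\dim\sigma}a(\sigma)\varepsilon^n$. So the density $2^{\dim\sigma}a(\sigma)$ is a function on $X$ that is preserved by isometries.

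The link $\Lambda$ of a cube is a flag homology manifold with the homology of a sphere. Let $w$ be a vertex of $\Lambda$. Each facet $\rho$ of $\lk w$ lies in exactly one facet $w_\rho*\rho$ other than $w*\rho$. Since $\Lambda$ is flag, $w_\rho$ is not adjacent to $w$. The facets $w_\rho*\rho$ are therefore distinct, and $\Lambda$ has at least twice as many facets as $\lk w$.

Suppose that equality holds, so that these are all the facets. Let $\rho,\rho'$ be adjacent facets of $\lk w$. The second facet through $w_\rho*(\rho\cap\rho')$ must be $w_{\rho'}*\rho'$, so $w_\rho=w_{\rho'}$. Any two facets of $\lk w$ are joined by a chain of adjacent ones. Hence $w_\rho$ is constant and $\Lambda$ is a suspension.

It follows that the vertices of $\X$ are strict local maxima of the density. The density is constant on open cubes, so $F$ maps vertices to vertices. Pass to the universal covers. The $2^n$ vertices of an $n$-cube map to vertices at pairwise distance $1$. Any two hyperplanes that separate this image set must cross, since otherwise two of its vertices would be at distance at least $2$. So its convex hull is a cube, and the image is the vertex set of an $n$-cube.

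This gives an equivariant injection on $n$-cubes. It is onto, because $X$ and $Y$ have equal volumes and hence equally many $n$-cubes. Every cube in a cubical manifold is the intersection of the $n$-cubes containing it, and nonempty intersections of cubes in a CAT(0) complex are cubes. Thus $F$ induces an equivariant isomorphism $\wt\X\cong\wt\Y$, and so $\X\cong\Y$.
\end{proof}

\end{document}
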